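# Circular Gaussian Compound Interference Channel with Common Message and Intersymbol Interference: Capacity under Notched Strong Interference, and Undecidability

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the two-user Gaussian interference channel with common message and intersymbol interference (ISI) when the senders know only that the impulse responses lie in a finite family. For the *n*-block circular model, we find the whole capacity region under notched strong interference. This means that on each tone a cross link either vanishes or has a fixed magnitude, no smaller than that of the same sender's direct link. For known direct links whose water-filling uses every tone, and arbitrary cross links, we determine exactly when interference does not reduce capacity. Both answers involve the cone of almost entropic functions, and we show that the whole cone is needed. Achievability is therefore undecidable in the circular model. Among all single-hop message patterns in this model, it is decidable only for the compound multiple access channel. For linear channels with finite memory, we show that any constant-gap approximation of the sum capacity would detect every integer polymatroid that is not almost entropic.

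## I. INTRODUCTION

Multipath propagation and band limitation give a channel memory in the form of intersymbol interference (ISI). The standard route to the capacity of such a channel replaces it by an *n*-block circular channel, which the discrete Fourier transform (DFT) splits into parallel tones. This route gave the capacity of the single-user channel [1], the multiple access channel (MAC) [2] and the broadcast channel [3]. Monemizadeh *et al.* [4] followed it for the compound MAC with common message, and then for the strong interference channel, where decoding the unwanted message costs nothing [5]–[7]. Strong and very strong interference over known parallel channels were studied in [8] and [9]. When the channel is uncertain but has no ISI, Raja *et al.* [10] found the capacity region of the two-user Gaussian interference channel to within one bit. Mishra *et al.* [11] studied interference on an unknown set of subcarriers, in a linear deterministic model with symmetric requirements.

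In this paper we treat ISI and uncertainty together. We show that the reduction to a compound MAC fails once a strong cross link can have notches at unknown frequencies, and we find the capacity region that replaces it. A receiver then has to resolve only the part of the interference that it hears. Each sender must therefore design the joint entropies of what it places on the different tones, and every information inequality, Shannon-type or not, constrains this design. As a result, deciding achievability for two single-antenna users on a circular Gaussian channel is as hard as recognizing almost entropic functions, which Yashfe [12] proved undecidable. The same holds for every message pattern other than the compound MAC.

Our codes map dependent labels to independent per-tone codebooks, as in Tuncel's scheme [13], and use nonunique decoding [14]. The converses extract an almost entropic function from an arbitrary code by means of a theorem of Matúš and Csirmaz [15]. One of them also uses the transportation argument of Polyanskiy and Wu [16]. The idea of making a network enforce a prescribed entropy function is due to Chan and Grant [17], who worked with wired networks.

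The exact results concern the circular model. For linear channels with finite memory we prove only the approximate statement of Theorem 5. Section II defines the models, Section III states the results, and Sections IV–VII contain the proofs.

## II. DEFINITIONS AND CHANNEL MODEL

Logarithms are to base 2, and $h(\cdot)$ denotes differential entropy. We write $[n]=\{1,\dots,n\}$, $A^c=[n]\setminus A$, and $1_A$ for the indicator vector of $A$. For a vector $c$ we put $c(A)=\sum_{v\in A}c_v$. Products of vectors indexed by tones are taken coordinatewise. For $q\in\{1,2\}$ we put $\bar q=3-q$.

Receiver $q$ has a finite nonempty set $\mathcal S_q$ of states, with $\mathcal S_1$ and $\mathcal S_2$ disjoint. In state $s\in\mathcal S_q$, the output of the *linear* channel is

$$y_s=\tilde a_s*x_q+\tilde g_s*x_{\bar q}+z_s. \tag{1}$$

The direct filter $\tilde a_s$ and the cross filter $\tilde g_s$ have finitely many nonzero complex taps, and $z_s$ is white $\mathcal{CN}(0,1)$ noise. The state is fixed and is known only to the receiver.

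The *n-block circular Gaussian compound interference channel* (*n*-CGCIC) uses circular convolution on blocks of $n$ samples instead. It is the channel seen by a system with a cyclic prefix and a fixed DFT size. After the unitary DFT, each block reads

$$Y_{s,v}=a_{s,v}X_{q,v}+g_{s,v}X_{\bar q,v}+Z_{s,v},\qquad v\in[n]. \tag{2}$$

Let $N_s=\{v:g_{s,v}\ne0\}$ be the set of tones on which interference is heard. The channel is *one-sided* if $N_s=\emptyset$ for all $s\in\mathcal S_2$.

The messages $W_0,W_1,W_2$ are independent and uniform. Sender $q$ maps $(W_0,W_q)$ to a codeword of $m$ blocks with energy at most $mnP_q$, where $P_q>0$. Receiver $q$ wants $(W_0,W_q)$. A triple $(R_0,R_1,R_2)$ is *achievable* if, for every $\varepsilon>0$, there are arbitrarily long codes with message sets of sizes $\lceil2^{m(R_i-\varepsilon)}\rceil$ and average error probability at most $\varepsilon$ in every state. Rates are thus in bits per block. For the linear channel the definition is the same, with samples in place of blocks.

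A *polymatroid* on $[n]$ is a nondecreasing submodular set function that vanishes at $\emptyset$. Let $\bar\Gamma_n^*$ be the closure of the set of functions $A\mapsto H(T_A)$, where $(T_1,\dots,T_n)$ ranges over finite-valued random vectors. Its elements are called *almost entropic*. We use three known facts.

- **(E1)** [18] The set $\bar\Gamma_n^*$ is a closed convex cone of polymatroids. It contains all polymatroids if and only if $n\le3$.
- **(E2)** [15] If $f\in\bar\Gamma_n^*$ and $w_v=f([n])-f([n]\setminus\{v\})$, then $A\mapsto f(A)-w(A)$ lies in $\bar\Gamma_n^*$. Since nonnegative additive functions lie in the cone, the same conclusion holds for every $w$ such that $f(A)-w(A)$ is nondecreasing in $A$.
- **(E3)** [12] No algorithm decides, given $n$ and an integer-valued set function on $[n]$, whether the function lies in $\bar\Gamma_n^*$. The polymatroid axioms can be checked, so this remains true for integer polymatroids.

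## III. MAIN RESULTS

### A. Capacity Region under Notched Strong Interference

An *n*-CGCIC has *notched strong interference* if there are numbers $\gamma_{q,v}$ such that, for all $q$ and $v$,

$$|a_{s,v}|^2\le\gamma_{q,v}\quad(s\in\mathcal S_q),\qquad |g_{s,v}|^2\in\{0,\gamma_{q,v}\}\quad(s\in\mathcal S_{\bar q}). \tag{3}$$

The direct gains, the phases and the positions of the notches may all depend on the state.

An *allocation* consists of private powers $p_{q,v}\ge0$ and complex positive semidefinite $2\times2$ matrices $K_v$, with $\sum_v(K_v(q,q)+p_{q,v})\le nP_q$. Let $e_{s,v}$ be the row vector of gains from senders 1 and 2 on tone $v$ in state $s$.

Let $\mathcal R$ be the set of nonnegative triples for which some allocation and some $f_1,f_2\in\bar\Gamma_n^*$ satisfy

$$R_q+f_{\bar q}(N_s)-f_{\bar q}(N_s\setminus B)\le f_q(A^c)+\sum_v\log\!\big(1+1_A(v)|a_{s,v}|^2p_{q,v}+1_B(v)|g_{s,v}|^2p_{\bar q,v}\big), \tag{4}$$

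$$R_0+R_q+f_{\bar q}(N_s)\le\sum_v\log\!\big(1+e_{s,v}K_ve_{s,v}^\dagger+|a_{s,v}|^2p_{q,v}+|g_{s,v}|^2p_{\bar q,v}\big) \tag{5}$$

for all $q$, $s\in\mathcal S_q$, $A\subseteq[n]$ and $B\subseteq N_s$.

***Theorem 1:*** The region $\mathcal R$ is achievable on every *n*-CGCIC. Under notched strong interference, it is the capacity region.

*Proof:* See Section IV.

Suppose that (3) holds with no notches. Taking $A=B=\emptyset$ in (4) gives $f_q([n])\ge R_q$, and it is optimal to let $f_q$ equal $R_q$ on all nonempty sets. What remains are the compound MAC bounds on $R_q$, $R_1+R_2$ and $R_0+R_1+R_2$ that underlie [4, Corollary 1]. One difference is that the off-diagonal entry of $K_v$ is complex here. Restricting it to be nonnegative, as in [4], loses the coherent gain when, for example, $g_{s,v}=-a_{s,v}$.

### B. When Interference Does Not Reduce Capacity

We next answer Carleial's question [5] without assuming (3). Suppose that the direct links are known, so that $a_{s,v}=a_{q,v}$ for $s\in\mathcal S_q$. Let $p^*_{q,v}$ be the single-user water-filling powers, and put

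$$d_{q,v}=\log(1+|a_{q,v}|^2p^*_{q,v}),\qquad C_q=d_q([n]),\qquad c_{s,v}=\log\!\Big(1+\frac{|g_{s,v}|^2p^*_{\bar q,v}}{1+|a_{q,v}|^2p^*_{q,v}}\Big).$$

***Theorem 2:*** Consider an *n*-CGCIC with known direct links and with $d_{q,v}>0$ for all $q,v$. The triple $(0,C_1,C_2)$ is achievable if and only if there are $f_1,f_2\in\bar\Gamma_n^*$ such that

$$f_q(A)\ge d_q(A),\qquad f_{\bar q}(N_s)-f_{\bar q}(N_s\setminus B)\le c_s(B) \tag{6}$$

for all $q$, $s\in\mathcal S_q$, $A\subseteq[n]$ and $B\subseteq N_s$.

*Proof:* See Section V.

### C. Undecidability and the Role of the Compound MAC

For $n\le3$, (E1) turns both theorems into explicit convex programs. For larger $n$, the whole cone is needed.

***Theorem 3:*** Let $r$ be an integer polymatroid on $[n]$.

(a) For every $P>0$ there is a one-sided *n*-CGCIC with $a_{s,v}\equiv1$, $P_1=P_2=P$ and at most $2^{n+1}$ cross filters, on which $(0,C_1,C_2)$ is achievable if and only if $r\in\bar\Gamma_n^*$.

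(b) There are a one-sided *n*-CGCIC with notched strong interference and an integer rate triple that is achievable on it if and only if $r\in\bar\Gamma_n^*$.

With $P=1$, both channels have algebraic taps that can be computed from $r$. Hence both achievability questions are undecidable.

More generally, a *message pattern* consists of finitely many single-antenna senders, single-antenna receivers and independent messages, together with a list of who knows and who wants each message. We assume that each message is known to some sender and wanted by some receiver, and that each receiver wants some message. An *instance* specifies $n$, a finite family of circular channels for each receiver, the powers and the numbers $2^{R_i}$, all by algebraic numbers.

***Theorem 4:*** For a fixed message pattern, achievability of instances is decidable if and only if every receiver wants every message.

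*Proof of Theorems 3 and 4:* See Section VI.

### D. Linear Channels with Finite Memory

A nonzero filter with finite memory cannot vanish on a band. The next theorem shows that the role of $\bar\Gamma_n^*$ does not depend on exact notches. Let $C_\Sigma$ be the largest achievable $R_1+R_2$ with $R_0=0$.

***Theorem 5:*** From an integer polymatroid $r$ on $[n]$ one can compute an integer $M\ge1$, and for each integer $\kappa\ge1$ a one-sided linear channel (1), with the following properties. The direct links have unit gain and no ISI, and $P_1=P_2=P=2^{\kappa M}-1$. There are at most $2^{n+1}$ cross filters, and their taps have rational real and imaginary parts. Moreover,

$$C_\Sigma\ge2\log(1+P)-4\quad\text{if }r\in\bar\Gamma_n^*,$$

$$C_\Sigma\le(2-\epsilon_r)\log(1+P)+6\quad\text{if }r\notin\bar\Gamma_n^*,$$

where $\epsilon_r>0$ does not depend on $\kappa$.

*Proof:* See Section VII.

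Thus any computable extension of the one-bit theorem of [10] to channels with ISI, with any fixed gap, would enumerate all integer polymatroids outside $\bar\Gamma_n^*$. We do not prove that such an enumeration is impossible.

## IV. PROOF OF THEOREM 1

### A. Achievability

Fix a point of $\mathcal R$ and $\varepsilon>0$. Choose finite-valued vectors $T_q=(T_{q,1},\dots,T_{q,n})$ with $|H(T_{q,A})-f_q(A)|\le\varepsilon/10$ for all $A$. Scale the allocation down so that the power constraints are strict and no right side in (4) or (5) drops by more than $\varepsilon/10$.

Draw the following i.i.d. sequences of length $m$, all independently:

- for each $w_q$, a label $t_q(w_q)=(t_{q,v}(w_q))_{v\in[n]}$ from the law of $T_q$;
- for each $w_0$ and $v$, a pair $(u_{1,v}(w_0),u_{2,v}(w_0))$ from $\mathcal{CN}(0,K_v)$;
- for each $w_0,q,v$ and each possible value $t$ of $t_{q,v}$, a word $\xi_{q,v}(w_0,t)$ from $\mathcal{CN}(0,p_{q,v})$.

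On tone $v$, sender $q$ transmits

$$u_{q,v}(w_0)+\xi_{q,v}\big(w_0,t_{q,v}(w_q)\big).$$

A codeword with too much energy is replaced by zero. This happens with vanishing probability.

In state $s$, receiver $q$ examines candidates $(w_0',w_q',t')$, where $t'$ is a strongly typical sequence for $T_{\bar q,N_s}$. On each tone, a candidate specifies a common pair, a desired word and, if $v\in N_s$, an interfering word. The candidate passes if, on every tone, the information density between each subset of these words and the output, given the other words, is at least its mean minus $m\delta$. The receiver outputs $(w_0',w_q')$ from any passing candidate.

With probability tending to one, the true labels are typical and the true candidate passes. Suppose that some words of a candidate are independent of the output and the others are correct. By Markov's inequality, the candidate then passes on that tone with conditional probability at most $2^{-m(I-\delta)}$, where $I$ is the corresponding conditional mutual information. These bounds multiply over tones. Below, $\delta'$ denotes quantities that vanish with $\delta$.

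First let $w_0'=w_0$ and $w_q'\ne w_q$, which requires $R_q>\varepsilon$. Let $A$ be the set of tones on which the label of $w_q'$ differs from the true one. Let $B\subseteq N_s$ be the set on which $t'$ is wrong. Then:

- there are at most $2^{m(H(T_{\bar q,N_s})-H(T_{\bar q,N_s\setminus B})+\delta')}$ choices of $t'$;
- the two labels agree on $A^c$ with probability at most $2^{-m(H(T_{q,A^c})-\delta')}$;
- given the labels, the candidate passes with probability at most $2^{-m(\Sigma-\delta')}$, where $\Sigma$ is the sum in (4) for the scaled allocation.

By (4), the union bound has exponent at most $-\varepsilon+4\varepsilon/10+\delta'$, which is negative for small $\delta$.

Next let $w_0'\ne w_0$, which requires $R_0>\varepsilon$. All words of the candidate are now independent of the output. There are at most $2^{m(R_0-\varepsilon+R_q+H(T_{\bar q,N_s})+\delta')}$ candidates, so (5) makes this error probability vanish too. Since there are finitely many states, one code is good for all of them.

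### B. An Almost Entropic Function from an Arbitrary Code

Fix a code of $m$ blocks, and let $X_{q,v}\in\mathbb C^m$ be the input of sender $q$ on tone $v$. Define

$$p_{q,v}=\tfrac1m\,\mathbb E\big\|X_{q,v}-\mathbb E[X_{q,v}\mid W_0]\big\|^2,$$

and, for $\sigma\in[0,\infty)^n$,

$$F_q(\sigma)=I\big(X_q;(\sqrt{\sigma_v}X_{q,v}+Z_v)_{v\in[n]}\,\big|\,W_0\big).$$

***Lemma 1:*** The function $F_q$ has the following properties.

(i) It is nondecreasing in each coordinate.

(ii) $F_q(\sigma+\sigma')\le F_q(\sigma)+F_q(\sigma')$, and $F_q(\sigma')\le m\sum_v\log(1+\sigma_v'p_{q,v})$.

(iii) $F_q(\sigma+k\sigma')-F_q(\sigma)\le k\,[F_q(\sigma+\sigma')-F_q(\sigma)]$ for every integer $k\ge1$.

(iv) For each $\sigma$, the function $A\mapsto F_q(\sigma1_A)$ lies in $\bar\Gamma_n^*$.

*Proof:* By sufficiency, an observation at level $\sigma+\sigma'$ is equivalent to two observations at levels $\sigma$ and $\sigma'$ with independent noises. This gives (i). Information is subadditive over observations that are conditionally independent given the input. This gives (iii) and the first part of (ii). The second part of (ii) is the Gaussian maximum entropy bound.

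For (iv), let $V_v$ be a finite quantization of $\sqrt{\sigma_v}X_{q,v}+Z_v$. Then

$$I(X_q;V_A\mid W_0)=H(V_A\mid W_0)-\sum_{v\in A}H(V_v\mid X_q,W_0).$$

The first term on the right is an average of entropy functions, so it lies in $\bar\Gamma_n^*$. The second term is additive, and the left side is nondecreasing in $A$. By (E2), the left side lies in $\bar\Gamma_n^*$. It converges to $F_q(\sigma1_A)$ as the quantizations are refined, and the cone is closed. ∎

### C. Converse

Assume (3), and take codes whose rates tend to $(R_0,R_1,R_2)$ with vanishing error. Put $f_q(A)=F_q(\gamma_q1_A)/m$, which lies in $\bar\Gamma_n^*$. Let $K_v$ be the second-moment matrix of $\mathbb E[(X_{1,v},X_{2,v})\mid W_0]$, averaged over the $m$ blocks. Together with the $p_{q,v}$, these matrices form an allocation.

For $s\in\mathcal S_q$, condition (3) gives $I(X_{\bar q};Y_s\mid W_0,W_q)=mf_{\bar q}(N_s)$. Fano's inequality therefore yields

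$$m\big(R_q+f_{\bar q}(N_s)\big)\le I(X_1,X_2;Y_s\mid W_0)+o(m), \tag{7}$$

$$m\big(R_0+R_q+f_{\bar q}(N_s)\big)\le I(X_1,X_2;Y_s)+o(m). \tag{8}$$

The inputs are independent given $W_0$, so the maximum entropy bound turns (8) into (5), up to $o(1)$.

For (4), put $E=A\cap B$. Subadditivity over tones and conditional independence of the inputs give

$$I(X_1,X_2;Y_s\mid W_0)\le I(X_1,X_2;Y_{s,E}\mid W_0)+I(X_q;Y_{s,E^c}\mid X_{\bar q},W_0)+I(X_{\bar q};Y_{s,E^c}\mid X_q,W_0).$$

The first term is at most $m\sum_{v\in E}\log(1+|a_{s,v}|^2p_{q,v}+|g_{s,v}|^2p_{\bar q,v})$. By Lemma 1 and (3), the other two terms are

$$F_q(|a_s|^21_{E^c})\le mf_q(A^c)+m\sum_{v\in A\setminus B}\log(1+|a_{s,v}|^2p_{q,v}),$$

$$F_{\bar q}(|g_s|^21_{E^c})\le mf_{\bar q}(N_s\setminus B)+m\sum_{v\in B\setminus A}\log(1+|g_{s,v}|^2p_{\bar q,v}).$$

Substitution in (7) gives (4), up to $o(1)$. The allocations and the functions $f_q$ are bounded. Passing to a convergent subsequence completes the proof. ∎

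## V. PROOF OF THEOREM 2

Suppose that (6) holds, and take $K_v=0$ and $p=p^*$. The right side of (4) is at least

$$f_q(A^c)+d_q(A)+c_s(B)\ge C_q+c_s(B),$$

so (4) holds with $R_q=C_q$. With $R_0=0$, (5) is the case $A=[n]$, $B=N_s$ of (4). Theorem 1 gives achievability.

Conversely, take codes whose rates tend to $(0,C_1,C_2)$, with $W_0$ constant. Fix a number $\gamma$ larger than every squared gain. Along a subsequence, the powers $p_{q,v}$ converge and $F_q(\gamma1_A)/m$ converges to a function $f_q(A)$ in $\bar\Gamma_n^*$. For $s\in\mathcal S_q$, Fano's inequality and Lemma 1 give

$$mC_q-o(m)\le I(X_q;Y_s)\le F_q(|a_q|^2)\le F_q(\gamma1_A)+m\sum_{v\notin A}\log(1+|a_{q,v}|^2p_{q,v}). \tag{9}$$

The water-filling solution is unique, so the case $A=\emptyset$ forces $p_{q,v}\to p^*_{q,v}$. Then (9) gives the first condition in (6).

For the second condition we replace the desired signal by Gaussian noise, following [16]. Let $\Xi$ have independent $\mathcal{CN}(0,\theta_v)$ entries on tone $v$, where $\theta_v=1+|a_{q,v}|^2p^*_{q,v}$. All tones are active, so $|a_{q,v}|^2/\theta_v$ does not depend on $v$. Expanding the divergence and using the power constraint and (9), we get

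$$D(a_qX_q+Z\,\|\,\Xi)\le mC_q-F_q(|a_q|^2)=o(m).$$

Talagrand's inequality [19] provides a coupling whose mean squared distance is at most $\max_v\theta_v$ times this divergence in nats. Add $g_sX_{\bar q}$, independent of the coupled pair, to both members. We obtain a coupling of $Y_s$ and $V=g_sX_{\bar q}+\Xi$ with

$$\Delta^2:=\mathbb E\|Y_s-V\|^2=o(m).$$

The vector $V$ is the sum of a $\mathcal{CN}(0,I_{mn})$ vector $Z'$ and an independent vector. Let $\psi$ be minus the natural logarithm of its density. Then $\psi(y)-\|y\|^2$ is concave, because up to a constant it is minus a log-Laplace transform. Also $\nabla\psi(V)=2\mathbb E[Z'\mid V]$, so $\mathbb E\|\nabla\psi(V)\|^2\le4mn$. Hence, in nats,

$$h(Y_s)\le\mathbb E\psi(Y_s)\le h(V)+2\sqrt{mn}\,\Delta+\Delta^2=h(V)+o(m).$$

Put $\sigma_{s,v}=|g_{s,v}|^2/\theta_v$. We conclude that

$$I(X_q;Y_s)\le h(V)-h(g_sX_{\bar q}+Z)+o(m)=mC_q+F_{\bar q}(\sigma_s)-F_{\bar q}(|g_s|^2)+o(m).$$

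With (9), this shows that $F_{\bar q}(|g_s|^2)-F_{\bar q}(\sigma_s)=o(m)$.

Since $\theta_v>1$, there is a fixed integer $k$ with $\sigma_s+k(|g_s|^2-\sigma_s)\ge\gamma1_{N_s}$. Lemma 1(i)–(iii) now gives

$$F_{\bar q}(\gamma1_{N_s})\le F_{\bar q}(\sigma_s)+o(m)\le F_{\bar q}(\gamma1_{N_s\setminus B})+m\,c_s(B)+o(m).$$

Dividing by $m$ yields the second condition in (6). ∎

## VI. PROOFS OF THEOREMS 3 AND 4

### A. Preparing the Polymatroid

Given a polymatroid $f$ and an ordering of $[n]$, the *greedy vector* $c$ assigns to each element the increase of $f$ when that element is added. By submodularity, $c(A)\le f(A)$ for all $A$, with equality on initial segments.

Let $J=\max_vr(\{v\})$ and $M=2J+1$. Fix a greedy vector $b$ of $r$, and put

$$\tilde r(A)=r(A)+M|A|-b(A).$$

Then $\tilde r$ is a polymatroid with $\tilde r(A)\ge M|A|$ and $\tilde r([n])=nM$. By (E2), $\tilde r\in\bar\Gamma_n^*$ if and only if $r\in\bar\Gamma_n^*$.

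For $D\subseteq[n]$, let $c^D$ be the greedy vector of $\tilde r$ for an ordering that lists $D$ first. It satisfies

$$J+1\le c_v^D\le M+J,\qquad c^D(D)=\tilde r(D),\qquad c^D(D^c)=nM-\tilde r(D). \tag{10}$$

### B. Proof of Theorem 3(a)

Put $\kappa=\log(1+P)/M$. The states of receiver 1 are the pairs $s=(D,N)$ with $D\subseteq[n]$ and $N\in\{D,[n]\}$. The cross gains are

$$g_{s,v}=1_N(v)\sqrt{(1+P)(2^{\kappa c_v^D}-1)/P}. \tag{11}$$

In Theorem 2 we then have $d_{q,v}=\kappa M$, $N_s=N$, and $c_{s,v}=\kappa c_v^D$ on $N$. The conditions on $f_1$ are met by $f_1(A)=\kappa M|A|$.

The function $f_2=\kappa\tilde r$ satisfies (6). Indeed, $N$ is an initial segment, so

$$\tilde r(N)-\tilde r(N\setminus B)\le c^D(N)-c^D(N\setminus B)=c^D(B).$$

No other polymatroid $f_2$ satisfies (6). The state $(D,D)$ with $B=D$ gives $f_2(D)\le\kappa\tilde r(D)$. The state $(D,[n])$ with $B=D^c$ gives

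$$f_2(D)\ge f_2([n])-\kappa c^D(D^c)\ge\kappa\tilde r(D).$$

So $(0,C_1,C_2)$ is achievable exactly when $\tilde r\in\bar\Gamma_n^*$. ∎

### C. Proof of Theorem 3(b)

Put $\gamma=2^{M+J}-1$. For nonempty $N\subseteq[n]$, define $\beta_N$ by

$$|N|\log(1+\beta_N)=nM+\tilde r(N). \tag{12}$$

Then $\beta_N\ge2^{2M}-1\ge2\gamma+1$. Let $P_1=P_2=1$, and consider the triple $(0,nM,nM)$. We specify nonnegative gains by their squares.

- Receiver 1 has a state for each nonempty $N$. On $N$, its squared direct and cross gains are $\beta_N-\gamma$ and $\gamma$. Both vanish off $N$.
- Receiver 2 hears no interference. Its squared direct gains are $2^{c_v}-1$, where the state $c$ is one of the $c^D$ or is $(M,\dots,M)$.

This channel satisfies (3), so Theorem 1 gives its capacity region.

Suppose that the triple is achievable. In the constant state of receiver 2, (4) with $A=[n]$ forces $p_{2,v}\equiv1$, by strict concavity. With $A=\emptyset$ it gives $f_2([n])\ge nM$. At receiver 1, the case $N=A=B=[n]$ then forces $p_{1,v}\equiv1$.

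Now the case $A=[n]$, $B=N$ gives $f_2(N)\le\tilde r(N)$, by (12). The state $c^D$ with $A=D^c$ gives $f_2(D)\ge\tilde r(D)$, by (10). Hence $\tilde r=f_2\in\bar\Gamma_n^*$.

Conversely, let $\tilde r\in\bar\Gamma_n^*$. Take unit private powers, $K_v=0$, $f_2=\tilde r$, and $f_1=2nM$ on all nonempty sets. At receiver 2, (4) holds because $\tilde r(A^c)+c(A)\ge c([n])=nM$. At receiver 1 it is immediate unless $A=[n]$. In that case its right side is

$$nM+\tilde r(N)-|N\setminus B|\log\frac{1+\beta_N}{1+\beta_N-\gamma}\ \ge\ nM+\tilde r(N)-\tilde r(N\setminus B),$$

since the logarithm is at most 1. Again (5) is a special case of (4).

In part (a) with $P=1$ and in part (b), the gains are algebraic, and so are their inverse DFTs. Undecidability follows from (E3). ∎

### D. Proof of Theorem 4

*Every receiver wants every message.* We use a Gaussian form of the MAC with general message sets [20]. For each nonempty set $E$ of messages, let $K_{E,v}$ be a positive semidefinite matrix indexed by the senders and supported on those that know all of $E$. Require $\sum_{E,v}K_{E,v}(l,l)\le nP_l$ for each sender $l$. We claim that a rate tuple is achievable exactly when such matrices exist with

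$$\sum_{i\in S}R_i\le\sum_v\log\Big(1+\sum_{E:\,E\cap S\ne\emptyset}e_{s,v}K_{E,v}e_{s,v}^\dagger\Big) \tag{13}$$

for every set $S$ of messages and every state $s$. Here $e_{s,v}$ lists the gains from all senders.

For achievability, superimpose independent Gaussian codebooks indexed by the $W_E$, with covariances $K_{E,v}$, and decode jointly. If exactly the messages in $S$ are wrong, then exactly the codewords with $E\cap S\ne\emptyset$ are independent of the output. This gives (13).

For the converse, write the vector of all inputs in its Hoeffding decomposition:

$$X=\sum_EX_E,\qquad X_E=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}\,\mathbb E[X\mid W_{E'}].$$

The terms are orthogonal. The coordinate of sender $l$ in $X_E$ vanishes unless $l$ knows all of $E$. Moreover,

$$X-\mathbb E[X\mid W_{S^c}]=\sum_{E\cap S\ne\emptyset}X_E,$$

where $S^c$ is the set of remaining messages. Let $K_{E,v}$ be the block-averaged covariance of $X_E$ on tone $v$. Fano's inequality, the maximum entropy bound, concavity and compactness give (13).

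After exponentiation, (13) is a finite system of polynomial inequalities with algebraic coefficients. Its solvability is decidable by Tarski's theorem [21].

*Some receiver does not want some message.* Call this message $W_2$, and let $W_1$ be a message that the receiver does want. Set all other rates to zero. We construct two families of states. Family 2 is given to the receivers that want $W_2$, and family 1 to all others. It suffices to show two things:

- if family 1 can decode $W_1$ and family 2 can decode $W_2$, then $r\in\bar\Gamma_n^*$;
- if $r\in\bar\Gamma_n^*$, then family 1 can decode $W_1$ and family 2 can decode both messages.

Senders that are not mentioned below get zero gains.

*Case 1: no sender knows both messages.* Choose one sender for each message and use the channel of Theorem 3(a) with $P=1$. Add the constant cross gain $\sqrt{1+P}$ at receiver 2. The function $f_1(A)=\kappa M|A|$ still satisfies (6), so the criterion for $(0,C_1,C_2)$ is unchanged. After decoding $W_2$, receiver 2 can remove $X_2$ and simulate the output of receiver 1 in a fixed state. It therefore decodes $W_1$ as well.

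*Case 2: some sender knows both messages.* Let $R_1=R_2=nM$, keep $\gamma$ and $\beta_N$ from part C, and add a tone 0. Put

$$\nu=1+1/\beta_{[n]},\qquad\beta_0=2^{nM}/\nu,\qquad p_0^*=\nu-1/\beta_0,$$

so that $\log(1+\beta_0p_0^*)=nM$. The sender has energy $n+p_0^*$ per block.

- Family 1 has, for each nonempty $N\subseteq[n]$, a state that hears only $N$, with squared gain $\beta_N$. One more state hears only tone 0, with squared gain $\beta_0$.
- Family 2 has a state for each $D\subseteq[n]$. Its squared gains are $\beta_0$ on tone 0 and $2^{c_v^D}-1\le\gamma$ on tone $v\in[n]$.

For the converse, define $F$ and $p_v$ as in Section IV-B, conditioning on $W_1$ instead of $W_0$. Let $Q_v$ be the mean energy per block on tone $v$, so that $p_v\le Q_v$. Along a subsequence, the $Q_v$ converge, $F(\gamma1_A)/m\to f(A)$ with $f\in\bar\Gamma_n^*$, and $F(\beta_01_{\{0\}})/m\to\eta\ge0$.

We use Fano's inequality in the forms $mR_1\le I(X;Y)-I(X;Y\mid W_1)+o(m)$ and $mR_2\le I(X;Y\mid W_1)+o(m)$. With Lemma 1, these give

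$$nM\le\log(1+\beta_0Q_0)-\eta, \tag{14}$$

$$nM\le\sum_{v\in N}\log(1+\beta_NQ_v)-f(N), \tag{15}$$

$$nM\le\eta+f(D)+\sum_{v\in D^c}\log\big(1+(2^{c_v^D}-1)Q_v\big). \tag{16}$$

Adding the three bounds with $N=D=[n]$ gives

$$3nM\le\log(1+\beta_0Q_0)+\sum_{v\in[n]}\log(1+\beta_{[n]}Q_v).$$

By the choice of $\nu$, the unique maximizer of the right side is the water-filling solution $(p_0^*,1,\dots,1)$, and the maximum is $3nM$. So $Q$ equals this vector. Then (14) gives $\eta=0$, (15) gives $f\le\tilde r$, and (16) gives $f\ge\tilde r$. Hence $\tilde r\in\bar\Gamma_n^*$.

For achievability, let $\tilde r\in\bar\Gamma_n^*$. Draw labels $t(w_2)$ for $\tilde r$ as in Section IV-A. On tone $v\in[n]$, send a unit-power Gaussian word indexed by $(w_1,t_v(w_2))$. On tone 0, send a Gaussian word of power $p_0^*$ indexed by $w_1$. Reduce rates and powers slightly, as before.

Every state that hears tone 0 decodes $w_1$ from it. The state $N$ decodes $w_1$ by searching over $w_1'$ and typical labels on $N$. This succeeds because $R_1+\tilde r(N)=|N|\log(1+\beta_N)$. Once it knows $w_1$, the state $D$ decodes $w_2$ by the first union bound of Section IV-A, because $R_2\le\tilde r(A^c)+c^D(A)$ for every $A$.

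In both cases, (E3) shows that achievability is undecidable. ∎

## VII. PROOF OF THEOREM 5

Let $U,U'$ be jointly distributed vectors in $\mathbb C^\ell$ with finite second moments. Let $Z\sim\mathcal{CN}(0,I)$ and $\Xi\sim\mathcal{CN}(0,\theta I)$ be independent of each other and of $(U,U')$. Conditioning on $U'+\Xi$ and using data processing, we get

$$h(U+Z)\le I(U';U'+\Xi)+h(U-U'+Z-\Xi). \tag{17}$$

*The channel.* Start from (11) with $P=2^{\kappa M}-1$, and put $C=\log(1+P)=\kappa M$. Let $\hat G_s(\omega)$ equal $g_{s,v}$ on $[2\pi(v-1)/n,2\pi v/n)$. By truncating and rounding its Fourier series, compute a trigonometric polynomial $G_s$ with complex rational coefficients such that

$$\frac1{2\pi}\int_0^{2\pi}|G_s-\hat G_s|^2\,d\omega\le\frac1{4P}.$$

Its coefficients are the taps of the cross filter in state $s$. A common delay on all links makes the channel causal.

*Comparison with the circular channel.* For length $\ell=mn$, let $\mathsf T_s$ be the Toeplitz matrix of this filter. Let $\mathsf C_s$ be the circulant matrix with eigenvalues $\hat G_s(2\pi i/\ell)$, $0\le i<\ell$. After a DFT of size $\ell$, the channel with cross matrices $\mathsf C_s$ is exactly $m$ blocks of (11).

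The matrix $\mathsf T_s$ differs from the circulant matrix of the same filter in a bounded number of entries. Convergence of Riemann sums therefore gives

$$\|\mathsf T_s-\mathsf C_s\|_F\le\sqrt{\ell/P}\,\big(\tfrac12+o(1)\big).$$

Let $x_1,x_2$ be independent inputs that obey the power constraints, and let $K$ be the second-moment matrix of $(\mathsf T_s-\mathsf C_s)x_2$. The bound $\ln(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality for the trace norm give

$$\ln\det(I+K)\le\operatorname{tr}K^{1/2}\le\|\mathsf T_s-\mathsf C_s\|_F\sqrt{\ell P}\le\ell\big(\tfrac12+o(1)\big).$$

Apply (17) with $\theta=1$, in both directions. Exchanging $\mathsf T_s$ and $\mathsf C_s$ changes each of $h(y_s)$ and $h(y_s\mid x_1)$ by at most $\log\det(2I+K)$, which is at most $2\ell$ for large $\ell$. So it changes $I(x_1;y_s)$ by at most $4\ell$. Receiver 2 is unaffected.

*Lower bound.* Let $r\in\bar\Gamma_n^*$. The codes of Theorem 3(a) give inputs to the linear channel with $I(x_1;y_s)\ge\ell(C-4)-o(\ell)$ in every state. The mutual information at receiver 2 is $\ell C-o(\ell)$.

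Separate successive blocks of length $\ell$ by guard intervals of fixed length, so that the block channel is memoryless. Use independent random outer codes with these input laws, and treat interference as noise. Letting $\ell\to\infty$ gives $C_\Sigma\ge2C-4$.

*Upper bound.* Let $(0,R_1,R_2)$ be achievable on the linear channel. Then $R_1,R_2\le C$. Pad the codewords to a length $\ell=mn$ and use them as inputs to the circular channel. There, $I(X_1;Y_s)\ge\ell(R_1-4)-o(\ell)$.

Put $\sigma_s=|g_s|^2/(1+P)$. Inequality (17) with $U=X_1+g_sX_2$, $U'=g_sX_2$ and $\theta=1+P$ gives

$$I(X_1;Y_s)\le\ell(C+1)+F_2(\sigma_s)-F_2(|g_s|^2).$$

Hence $F_2(|g_s|^2)\le F_2(\sigma_s)+\ell(C-R_1+5)+o(\ell)$.

Let $\gamma'=(2^{\kappa(M+J)}-1)/P$, so that $\gamma'\ge1$. By (10) and (11), we have $\sigma_{s,v}\le\gamma'\le|g_{s,v}|^2$ on $N_s$. Let $f\in\bar\Gamma_n^*$ be a subsequential limit of $A\mapsto F_2(\gamma'1_A)/m$.

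We have $\log(1+\sigma p)\le\log(1+\sigma P)+\log(1+p/P)$, and $\sum_v\log(1+p_{2,v}/P)\le n$ by concavity. For each state $(D,N)$ and each $B\subseteq N$, Lemma 1 therefore gives

$$f(N)-f(N\setminus B)\le\kappa c^D(B)+n(C-R_1+6).$$

Fano's inequality at receiver 2 gives $f([n])\ge\kappa nM-n(C-R_2)$. The two choices of state and $B$ made in Section VI-B now yield

$$\max_D|f(D)-\kappa\tilde r(D)|\le n(2C-R_1-R_2+6).$$

If $r\notin\bar\Gamma_n^*$, then $\tilde r$ has a positive distance $\delta_r$ from the closed cone $\bar\Gamma_n^*$ in the maximum norm. The left side is then at least $\kappa\delta_r$. Therefore

$$R_1+R_2\le\Big(2-\frac{\delta_r}{nM}\Big)C+6,$$

which is the claim with $\epsilon_r=\delta_r/(nM)$. ∎

## REFERENCES

[1] W. Hirt and J. L. Massey, "Capacity of the discrete-time Gaussian channel with intersymbol interference," *IEEE Trans. Inf. Theory*, 1988.

[2] R. S. Cheng and S. Verdú, "Gaussian multiaccess channels with ISI: Capacity region and multiuser water-filling," *IEEE Trans. Inf. Theory*, 1993.

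[3] A. J. Goldsmith and M. Effros, "The capacity region of broadcast channels with intersymbol interference and colored Gaussian noise," *IEEE Trans. Inf. Theory*, 2001.

[4] M. Monemizadeh, S. Hajizadeh, S. A. Seyedin, and G. A. Hodtani, "Compound multiple access channel with common message and intersymbol interference," arXiv:1212.3557, 2012.

[5] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory*, 1975.

[6] H. Sato, "The capacity of the Gaussian interference channel under strong interference," *IEEE Trans. Inf. Theory*, 1981.

[7] I. Marić, R. D. Yates, and G. Kramer, "Capacity of interference channels with partial transmitter cooperation," *IEEE Trans. Inf. Theory*, 2007.

[8] S. T. Chung and J. M. Cioffi, "The capacity region of frequency-selective Gaussian interference channels under strong interference," *IEEE Trans. Commun.*, 2007.

[9] L. Sankar, X. Shang, E. Erkip, and H. V. Poor, "Ergodic fading interference channels: Sum-capacity and separability," *IEEE Trans. Inf. Theory*, 2011.

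[10] A. Raja, V. M. Prabhakaran, and P. Viswanath, "The two user Gaussian compound interference channel," arXiv:0801.3112, 2008.

[11] S. Mishra, I.-H. Wang, and S. Diggavi, "Opportunistic interference management for multicarrier systems," in *Proc. IEEE ISIT*, 2013.

[12] G. Yashfe, "On the recognition problem for limits of entropy polymatroids," arXiv preprint, 2025.

[13] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, 2006.

[14] H.-F. Chong, M. Motani, H. K. Garg, and H. El Gamal, "On the Han–Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, 2008.

[15] F. Matúš and L. Csirmaz, "Entropy region and convolution," *IEEE Trans. Inf. Theory*, 2016.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[17] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, 2008.

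[18] R. W. Yeung, *Information Theory and Network Coding*. Springer, 2008, ch. 15.

[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[20] T. S. Han, "The capacity region of general multiple-access channel with certain correlated sources," *Inf. Control*, 1979.

[21] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.
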